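# APPROXIMATE DUAL PROBLEMS OF QUASICONVEX MAXIMISATION

Claude

*Autonomous unpublished manuscript*

We describe the surjective transforms of quasiconvex functions on a Banach space $X$ for which the duality theorem of Rubinov and Şimşek holds approximately. For coercive functions continuous at zero, and $\dim X\ge3$, such a transform is their conjugacy, up to a linear isomorphism and a factor independent of the space. For functions whose level sets lie between two fixed balls, and $\dim X\ge 2$, a transform with a small gap $\varepsilon$ is $O(\varepsilon)$-close to the conjugacy inside a larger Banach space. In Euclidean space of large dimension $n$, its distance from the linear images of the conjugacy has worst-case order $\min\{1,\varepsilon\log n\}$. In $\ell_2$ this distance need not tend to zero with the gap.

**1.** Throughout, $X$ and $Y$ are real Banach spaces with closed unit balls $B_X,B_Y$ and duals $X',Y'$. For $q:X\to[0,+\infty]$ put
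$$S_c(q)=\{x:q(x)\le c\},\qquad T_c(q)=\{x:q(x)<c\}.$$
We write $q\in Q(X)$ if $q(0)=0$ and all the sets $S_c(q)$ are closed and convex. Rubinov and Şimşek [12], using a construction close to that of Thach [13], introduced the conjugate
$$q^*(\xi)=\sup\{1/q(x):\xi(x)>1\},\qquad \xi\in X'.$$
With the problem
$$f(x)\to\sup\quad\text{subject to}\quad g(x)<c, \tag{P}$$
of value $d$, they associated the problem of maximising $g^*$ subject to $f^*<1/d$. They proved that the latter has value $1/c$ when the value of (P) increases strictly with $c$.

Our aim is to find all the other transforms that produce a dual problem of this form, allowing a duality gap and an arbitrary space $Y$ of dual variables. We require the transform to be onto the corresponding class of functions on $Y$, but assume no formula and no continuity. The answer depends on the class of problems.

If all bounded level sets with $0$ in their interior are admitted and $\dim X\ge3$, the conjugacy is essentially the only possibility. This holds however large the permitted error is, with constants independent of $X$ (Theorem 3.1 and Corollary 3.2).

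If the level sets lie between two fixed balls, there are other dualities. Those with a small gap come from placing $X'$ and $Y$ close together in a third space (Theorem 4.1 and Proposition 4.2). Theorems 5.1 and 5.2 determine how far these can be from the conjugacy in Euclidean spaces.

Exact order reversing maps were characterised by Böröczky and Schneider [2] for convex bodies in $\mathbb R^n$, and by Artstein-Avidan and Milman [1] for convex functions. Banach space versions for convex functions are in [7] and [3], and the second of these shows that reflexivity is necessary. The closest stability result known to us is due to Florentin and Segal [6]. It concerns nonnegative convex functions on $\mathbb R^n$, with an error factor in their values. Such a factor has no effect on indicator functions. Here the inclusions between sets are themselves inexact, and our classes contain no segments or half-spaces. As in the exact theory, the main task is to extract a map of points from a map of sets.

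**2.** A *body* is a closed bounded convex set with $0$ in its interior. We write $\gamma_K$ for the gauge of a body $K$, $K^\circ$ for its polar and $h_K=\gamma_{K^\circ}$ for its support function. The Hausdorff distance is $d_H$. The *indicator* of $K$ equals $0$ on $K$ and $+\infty$ elsewhere.

Let $\mathcal B_\infty(X)$ be the set of all bodies. For $1<R<\infty$, let $\mathcal B_R(X)$ consist of those with $R^{-1}B_X\subset K\subset RB_X$. For $1<R\le\infty$ put
$$Q_R(X)=\{q\in Q(X):S_c(q)\in\mathcal B_R(X)\text{ for all }0<c<\infty\}.$$
Thus $Q_\infty(X)$ consists of the coercive members of $Q(X)$ that are continuous at zero. Define
$$v(K,L)=\sup_{x\in K}\gamma_L(x)=\inf\{t>0:K\subset tL\}.$$
The value of (P) is at most $d$ exactly when $v(T_c(g),S_d(f))\le1$. If $f$ is positively homogeneous, then $v(T_c(g),S_d(f))$ is the value of (P) divided by $d$.

By [12, Proposition 2.2],
$$S_{1/c}(q^*)=T_c(q)^\circ,\qquad T_{1/c}(q^*)=\bigcup_{c'>c}S_{c'}(q)^\circ. \tag{1}$$
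For $f,g\in Q_R(X)$ the absence of a duality gap can therefore be written as
$$v\big(T_{1/d}(f^*),S_{1/c}(g^*)\big)=v\big(T_c(g),S_d(f)\big). \tag{2}$$
We relax this identity, and we also allow constraints and objectives to be transformed differently.

DEFINITION 2.1: A **dual scheme of range $R$** is a pair of sets $\mathcal F,\mathcal G\subset\mathcal B_R(X)\times\mathcal B_R(Y)$, each of which projects onto both factors. It has **gap at most $\varepsilon$** if
$$e^{-\varepsilon}v(K,L)\le v(\tilde L,\tilde K)\le e^{\varepsilon}v(K,L)$$
for all $(K,\tilde K)\in\mathcal F$ and $(L,\tilde L)\in\mathcal G$. It is **$\lambda$-reliable**, where $\lambda\ge1$, if for all such pairs
$$K\subset L\ \Rightarrow\ \tilde L\subset\lambda\tilde K,\qquad \tilde L\subset\tilde K\ \Rightarrow\ K\subset\lambda L. \tag{3}$$

A scheme with gap at most $\varepsilon$ is $e^\varepsilon$-reliable. Reliability itself imposes no condition when both values of $v$ exceed $1$.

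Every map $D$ of $Q_R(X)$ onto $Q_R(Y)$ generates a scheme, namely
$$\mathcal F=\{(\operatorname{cl}T_c(q),S_{1/c}(Dq))\},\qquad \mathcal G=\{(S_c(q),\operatorname{cl}T_{1/c}(Dq))\},$$
where $q\in Q_R(X)$ and $0<c<\infty$. Indicators show that the projections are onto. By the gap of $D$ we mean the gap of this scheme. It measures the error in (2) when $q^*$ is replaced by $Dq$.

Below, $(K,\tilde K)$ and $(L,\tilde L)$, with or without indices, denote members of $\mathcal F$ and $\mathcal G$ respectively. Either entry of a pair may be prescribed. The words "by symmetry" refer to the interchange $X\leftrightarrow Y$, $K\leftrightarrow\tilde L$, $L\leftrightarrow\tilde K$, which preserves Definition 2.1.

**3.** We begin with the class of all bodies.

THEOREM 3.1. *Let $\dim X\ge3$ and let a scheme of range $\infty$ be $\lambda$-reliable. Then $X$ is reflexive, and there is a linear isomorphism $A:X'\to Y$ such that*
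$$\lambda^{-2}AK^\circ\subset\tilde K\subset\lambda^2AK^\circ\qquad\text{for all }(K,\tilde K)\in\mathcal F.$$
*Moreover, the gap of the scheme is at most $5\log\lambda$.*

PROOF: 1. For $z\in X$, let $U_z$ be the convex hull of all the sets $\tilde L$ with $z\in L$. It is a neighbourhood of $0$ in $Y$. For $x\ne0$, let $E(x)$ be the set of nonzero $\eta\in Y'$ such that $\eta\le1$ on $U_{sx}$ for some $s>0$. We show that $E(x)$ is unbounded.

Fix $\delta>0$, and choose pairs with $\tilde K_0=\delta B_Y$ and $\tilde L_0=\delta\lambda^{-2}B_Y$. Suppose that $\delta B_Y\subset U_z$. Each $y\in\delta B_Y$ lies in the convex hull of finitely many sets $\tilde L_i$ with $z\in L_i$. Take $K_y=\bigcap_iL_i$. Then $z\in K_y$, and $y\in\lambda\tilde K_y$ by (3).

Next choose $L_y$ with $\tilde L_y=\tilde K_y\cap\tilde K_0$. Then $y/\lambda\in\tilde L_y$ and $K_y\cup K_0\subset\lambda L_y$. Hence $K=\bigcap_yL_y$ is a body, and $z\in\lambda K$. By (3), $y/\lambda\in\lambda\tilde K$ for every $y\in\delta B_Y$. This means that $\tilde L_0\subset\tilde K$, and so $z\in\lambda^2L_0$.

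Since $L_0$ is bounded, $U_{sx}$ omits a point of $\delta B_Y$ when $s$ is large. Separation gives $\eta\in E(x)$ with $\|\eta\|\ge1/\delta$.

2. Let $\eta\in E(x)$, say $\eta\le1$ on $U_z$ with $z=sx$. Choose $K_N$ with
$$\tilde K_N=\{\eta\le1\}\cap NB_Y.$$
If $L=[0,z]+\delta B_X$, then $\tilde L$ is a bounded subset of $U_z$. For large $N$ we thus have $\tilde L\subset\tilde K_N$, and hence $K_N\subset\lambda L$. So the convex sets $K_N$ contain $0$ and eventually lie in every neighbourhood of $[0,\lambda z]$. A subsequence therefore converges in $d_H$ to a segment $[0,u]\subset[0,\lambda z]$. We call $u$ a *mate* of $\eta$. Passing to the limit in (3), we obtain for every $(L,\tilde L)$
$$\gamma_L(u)<1\Rightarrow h_{\tilde L}(\eta)\le\lambda,\qquad h_{\tilde L}(\eta)\le1\Rightarrow\gamma_L(u)\le\lambda. \tag{4}$$
The first implication excludes $u=0$. Thus $u$ is a positive multiple of $x$.

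Let $\eta_1,\eta_2\in E(x)$, and let $u$ be a mate of $\eta_2$. For $0<t\le1$ we have $t\eta_1\in E(x)$. Its mates $u_t$ tend to $0$ as $t\to0$, by the second implication in (4) applied to small balls $L$. Fix $t$ with $\lambda\|u_t\|<\|u\|$. For $\tilde L=\{\eta_2\le1\}\cap NB_Y$, we obtain successively
$$\gamma_L(u)\le\lambda,\qquad\gamma_L(u_t)<1,\qquad h_{\tilde L}(t\eta_1)\le\lambda.$$
Hence $\eta_1$ is bounded above on $\{\eta_2\le1\}$, and so is a positive multiple of $\eta_2$. Together with step 1, this shows that $E(x)$ is a whole open ray.

By symmetry, each nonzero $y\in Y$ determines an open ray $E(y)\subset X'$. Each $\xi\in E(y)$ has a mate $w$, a positive multiple of $y$, for which $L_N=\{\xi\le1\}\cap NB_X$ and $\tilde L_N\to[0,w]$ along a subsequence. Substituting these pairs in (4), with $u$ a mate of $\eta\in E(x)$, gives
$$\xi(u)<1\Rightarrow\eta(w)\le\lambda,\qquad \eta(w)<1\Rightarrow\xi(u)\le\lambda. \tag{5}$$

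3. If $\xi(x)\le0$, the first implication in (5) applies to every $\eta$ on the ray $E(x)$, and therefore $\eta(y)\le0$. The converse holds by symmetry. Applying this to $x$ and $-x$, we see that members of $E(x)$ and $E(-x)$ are never positive at the same point. Hence $E(-x)=-E(x)$, and
$$\operatorname{sign}\eta(y)=\operatorname{sign}\xi(x)\qquad(\eta\in E(x),\ \xi\in E(y)). \tag{6}$$

We use the following form of the fundamental theorem of projective geometry [5]. Suppose that a map of real projective spaces sends the span of any two points into the span of their images, and that its image is not contained in a line. Then it is induced by an injective linear map.

Consider $\mathbb Rx\mapsto\mathbb RE(x)$. If $x\in\operatorname{span}\{x_1,x_2\}$, then by (6) every vector annihilated by $E(x_1)$ and $E(x_2)$ is annihilated by $E(x)$. This gives the first hypothesis.

For the second, we show by induction that the rays $E(x)$, for $x\neq 0$ in a $k$-dimensional subspace $V$, span at least $k$ dimensions. Choose $x_0\in V\setminus\{0\}$, a vector $y$ not annihilated by $E(x_0)$, and $\xi\in E(y)$. By (6), $V\cap\ker\xi$ has dimension $k-1$ and all its rays annihilate $y$. Adding $E(x_0)$ increases their span.

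We obtain an injective linear map $T:X\to Y'$ with $Tx\in\pm E(x)$. Put $b(x,y)=(Tx)(y)$ and $Jy=b(\cdot,y)$. For $y\ne0$, the functional $Jy$ has the same kernel as the members of $E(y)$, so $Jy\in\pm E(y)$. By (6), the two signs agree whenever $b(x,y)\ne0$. Any two nonzero vectors $x$ admit a common such $y$, so the sign is constant. We may assume that $Tx\in E(x)$ and $Jy\in E(y)$. The form $b$ is separately continuous, and hence bounded.

4. For $x,y\ne0$, fix a mate $x/\theta(x)$ of $Tx$ and a mate $y/\psi(y)$ of $Jy$. Then (5) becomes
$$b(x,y)<\theta(x)\Rightarrow b(x,y)\le\lambda\psi(y),\qquad b(x,y)<\psi(y)\Rightarrow b(x,y)\le\lambda\theta(x).$$
Let $x_1,x_2$ be linearly independent, and let $0<s<\theta(x_1)$ and $t>\lambda\theta(x_2)$. Choose $y$ with $b(x_1,y)=s$ and $b(x_2,y)=t$. Then $s\le\lambda\psi(y)\le\lambda t$. Consequently
$$\theta(x_1)\le\lambda^2\theta(x_2).$$

Any pair of vectors violating this inequality lies on a line through $0$. There is at most one such line. Indeed, violating pairs $x_1,x_2$ and $x_3,x_4$ on different lines would contradict the product of $\theta(x_1)\le\lambda^2\theta(x_4)$ and $\theta(x_3)\le\lambda^2\theta(x_2)$. Thus, for some $\theta_0>0$, we have $\theta_0/\lambda\le\theta\le\lambda\theta_0$ outside one line.

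Apply (4) to $\eta=Tx$, with $x$ outside this line. In the second implication, scale $x$ so that $h_{\tilde L}(Tx)=1$. In the first, scale it so that $h_{\tilde L}(Tx)$ is arbitrarily little above $\lambda$. We get
$$\lambda^{-2}\theta_0h_{\tilde L}(Tx)\le\gamma_L(x)\le\lambda^2\theta_0h_{\tilde L}(Tx), \tag{7}$$
which extends to all $x$ by continuity. By symmetry, for some $\psi_0>0$,
$$\lambda^{-2}\psi_0h_K(Jy)\le\gamma_{\tilde K}(y)\le\lambda^2\psi_0h_K(Jy). \tag{8}$$

5. Taking $K=B_X$ in (8) shows that $J$ is an isomorphism onto a closed subspace of $X'$. Let $\xi\in X'$ and $x\in X$ satisfy $\xi(x)=1$, and take $L=\{\xi\le1\}\cap NB_X$. By (7),
$$\theta_0J\tilde L\subset\lambda^2L^\circ\subset\lambda^2\big([0,\xi]+N^{-1}B_{X'}\big),$$
and some $y\in\tilde L$ satisfies $\theta_0(Jy)(x)\ge1/(2\lambda^2)$. Letting $N\to\infty$, we find that $\xi$ is in the closure of $JY$. So $J$ is onto, and by symmetry $T$ is onto. Since $T$ is the restriction to $X$ of the adjoint isomorphism $J':X''\to Y'$, the space $X$ is reflexive.

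With $A=(\psi_0J)^{-1}$, inequality (8) is the required pair of inclusions. Finally, given $(L,\tilde L)$, use (3) once with $K=L$ and once with $\tilde K=\tilde L$. This gives $\lambda^{-3}AL^\circ\subset\tilde L\subset\lambda^3AL^\circ$. The bound on the gap follows because $v(L^\circ,K^\circ)=v(K,L)$. □

For functions we may allow errors in the values as well as in the arguments.

COROLLARY 3.2. *Let $\dim X\ge3$ and $\lambda,\mu\ge1$. Suppose that $D$ maps $Q_\infty(X)$ onto $Q_\infty(Y)$ and that, for all $f,g\in Q_\infty(X)$ and $c,d\in(0,\infty)$,*

*(i) $T_c(g)\subset S_d(f)$ implies $T_{1/(\mu d)}(Df)\subset\lambda S_{\mu/c}(Dg)$;*

*(ii) $T_{1/d}(Df)\subset S_{1/c}(Dg)$ implies $T_{c/\mu}(g)\subset\lambda S_{\mu d}(f)$.*

*Then $X$ is reflexive, and there is a linear isomorphism $A:X'\to Y$ such that*
$$\mu^{-1}q^*(\lambda^{-3}\xi)\le(Dq)(A\xi)\le\mu\,q^*(\lambda^3\xi)\qquad(q\in Q_\infty(X),\ \xi\in X').$$

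PROOF: Write $q^-=S_0(q)$ and $q^+=\operatorname{cl}\{q<\infty\}$. Letting $c\to\infty$ and $d\to0$ in (i) and (ii), we get
$$g^+\subset f^-\Rightarrow(Df)^+\subset\lambda(Dg)^-,\qquad (Df)^+\subset(Dg)^-\Rightarrow g^+\subset\lambda f^-.$$
Consider those $q$ for which $q$ or $Dq$ is the indicator of a body. Taking $f=g=q$ shows that $q^\pm$ and $(Dq)^\pm$ are bodies. The pairs $(q^+,(Dq)^-)$ and $(q^-,(Dq)^+)$ therefore form a $\lambda$-reliable scheme. Let $A$ be given by Theorem 3.1.

Now let $q$ be arbitrary. Let $f$ be the indicator of $\operatorname{cl}T_c(q)$ and $g$ the indicator of $S_c(q)$. Apply (i) to the pairs $(f,q)$ and $(q,g)$. With (1), this gives
$$\lambda^{-2}AS_{1/c}(q^*)\subset(Df)^-\subset\lambda S_{\mu/c}(Dq),$$
$$T_{1/(\mu c)}(Dq)\subset\lambda(Dg)^-\subset\lambda^3AS_{1/c}(q^*).$$
As $c$ is arbitrary, the two inequalities follow. □

EXAMPLE 3.3: The constant $\lambda^2$ in Theorem 3.1 is best possible. Let $X$ be reflexive and $Y=X'$. Let $\omega$ be continuous and nondecreasing, equal to $1/\lambda$ on $(0,1]$ and to $\lambda$ on $[2,\infty)$. Put $\tilde L=(\omega(r_L)L)^\circ$, where $r_L=\max\{r:rB_X\subset L\}$. Let $\mathcal F$ consist of the pairs $(K,(kK)^\circ)$ in three cases: $k=1$ with $K$ arbitrary; $k=\lambda^2$ with $K=2B_X$; and $k=\lambda^{-2}$ with $K=B_X$.

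Then $v(\tilde L,\tilde K)=k\,v(K,L)/\omega(r_L)$. Condition (3) follows, since $2B_X\subset L$ forces $\omega(r_L)=\lambda$, while $B_X\not\subset L$ forces $\omega(r_L)=1/\lambda$. The last two pairs exclude any smaller constant, whatever $A$ is.

EXAMPLE 3.4: Theorem 3.1 fails in the plane. For $0<\alpha<1/4$, define $H(re^{it})=re^{i(t+\alpha\sin4t)}$. Since $|\sin4s-\sin4t|\le4|\cos(s-t)|$, we have
$$|\langle Hx,Hy\rangle-\langle x,y\rangle|\le4\alpha|\langle x,y\rangle|.$$
Let $\mathcal F=\mathcal G$ consist of the pairs with $|\gamma_{\tilde K}(Hy)-h_K(y)|\le4\alpha h_K(y)$ for all $y$. The choices $\tilde K=H(K)^\circ$ and $K=\operatorname{conv}H^{-1}(\tilde K^\circ)$ show that this is a scheme. Its gap is at most $\log\frac{1+4\alpha}{1-4\alpha}$.

Suppose that $\tilde K$ stayed within a fixed factor of $AK^\circ$. Letting $K^\circ$ shrink to segments, we would find that $Ay$ is always parallel to $Hy$. This is impossible, because $H$ fixes four lines through $0$ but not all of them.

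**4.** From now on $1<R<\infty$. All unspecified constants, including those in $O(\cdot)$, depend only on $R$. On $\mathcal B_R(X)$, the Hausdorff distance is comparable with the uniform distance between gauges on the unit sphere, and $R^{-2}\le v\le R^2$.

For a unit vector $x$, put $P_x=\operatorname{conv}(R^{-1}B_X\cup\{Rx\})$. Writing a point of $P_x$ as a convex combination gives
$$\|z-Rx\|\le\frac{R^2+1}{R^2-1}\,(R-\|z\|)\qquad(z\in P_x). \tag{9}$$

THEOREM 4.1. *There are $\varepsilon_0,C>0$, depending only on $R$, with the following property. Let $\dim X\ge2$ and $0<\varepsilon\le\varepsilon_0$, and let a scheme of range $R$ have gap at most $\varepsilon$. Then $X$ and $Y$ are reflexive. Moreover, $X'$ and $Y$ embed linearly and isometrically in a Banach space $Z$ in which*
$$d_H(B_Y,B_{X'})\le C\varepsilon,\qquad d_H(\tilde K,K^\circ)\le C\varepsilon,\qquad d_H(\tilde L,L^\circ)\le C\varepsilon$$
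*for all $(K,\tilde K)\in\mathcal F$ and $(L,\tilde L)\in\mathcal G$.*

PROOF: 1. Fix a unit vector $x$, and take $K=P_x$ and $L_0=R^{-1}B_X$. Then $v(K,L_0)=R^2$. Since $v(\tilde L_0,\tilde K)$ is the supremum of $h_{\tilde L_0}$ over $\tilde K^\circ$, there is $\eta\in\tilde K^\circ$ with $h_{\tilde L_0}(\eta)\ge e^{-2\varepsilon}R^2$. In particular, $e^{-2\varepsilon}R\le\|\eta\|\le R$.

Choose $K_x$ with $\tilde K_x=\{\eta\le1\}\cap RB_Y$. As $\tilde K_x\supset\tilde K$, we have $v(K_x,L)\le e^{2\varepsilon}v(P_x,L)$ for every $L$. Hence $K_x\subset e^{2\varepsilon}P_x$. Also $v(K_x,L_0)\ge e^{-3\varepsilon}R^2$, so $K_x$ contains a point of norm $R-O(\varepsilon)$. By (9), this point is within $O(\varepsilon)$ of $Rx$. Setting $Fx=\eta/\|\eta\|$, we obtain
$$d_H(K_x,P_x)=O(\varepsilon),\qquad\gamma_{\tilde K_x}(y)=\max\{R(Fx)(y),\|y\|/R\}+O(\varepsilon)\|y\|. \tag{10}$$

Extend $F$ by positive homogeneity to a norm preserving map $X\to Y'$. For unit $x$, (10) gives
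$$v(K_x,L)=R\gamma_L(x)+O(\varepsilon),\qquad v(\tilde L,\tilde K_x)=Rh_{\tilde L}(Fx)+O(\varepsilon).$$
Here the balls may be ignored, because they contribute at most $1$ and the main terms are at least $1$. This proves the first of the formulas
$$\gamma_L(x)=h_{\tilde L}(Fx)+O(\varepsilon)\|x\|,\qquad\gamma_{\tilde K}(y)=h_K(Hy)+O(\varepsilon)\|y\|. \tag{11}$$
The second holds by symmetry, with a positively homogeneous norm preserving map $H:Y\to X'$. Apply it to $(K_x,\tilde K_x)$ and compare with (10). For unit $x,y$ we get
$$\max\{(Fx)(y),R^{-2}\}=\max\{(Hy)(x),R^{-2}\}+O(\varepsilon). \tag{12}$$

2. We now remove the truncation. Put $\Delta(x,y)=(Fx)(y)-(Hy)(x)$ and $r=(1-R^{-2})/20$. Then $(1-7r)/(1+2r)^2\ge R^{-2}+9r$. So, for small $\varepsilon_0$, (12) gives $\Delta(x,y)=O(\varepsilon)$ whenever $\|x\|,\|y\|\le1+2r$ and one of $(Fx)(y)$, $(Hy)(x)$ is at least $1-7r$.

Let $x_0$ be a unit vector, and choose a unit $y_0$ with $(Fx_0)(y_0)\ge1-r$. If $\|y-y_0\|\le r$ and $\|x-x_0\|\le2r$, then successively
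$$(Fx_0)(y)\ge1-2r,\qquad(Hy)(x_0)\ge1-3r,\qquad(Hy)(x)\ge1-7r.$$
Thus $\Delta(x,y)=O(\varepsilon)$ for all these $x,y$. Since each $Hy$ is linear, the functional $Fx+Fx_0-2F((x+x_0)/2)$ is $O(\varepsilon)$ on a ball of radius $r$ in $Y$. Therefore
$$\Big\|Fx+Fx_0-2F\Big(\frac{x+x_0}{2}\Big)\Big\|=O(\varepsilon)\qquad(\|x_0\|=1,\ \|x-x_0\|\le2r). \tag{13}$$

Now fix any unit $y$, and put $M(x_0)=\sup\{|\Delta(x,y)|:\|x-x_0\|\le r\}$. By (13), unit vectors with $\|x_1-x_0\|\le r$ satisfy
$$M(x_1)\le3M(x_0)+O(\varepsilon).$$
If $(Hy)(x_0)\ge1-r$, then $M(x_0)=O(\varepsilon)$. The unit circle of a normed plane has length at most $8$, so every unit vector can be reached from this $x_0$ in at most $\lceil4/r\rceil$ such steps. Hence
$$(Fx)(y)=(Hy)(x)+O(\varepsilon)\|x\|\|y\|\qquad(x\in X,\ y\in Y). \tag{14}$$

3. Let $\xi\in X'$ be a unit vector, and take $L=\{\xi\le1/R\}\cap RB_X$. Then $L^\circ=P_\xi$. By (11) and (14), $H(\tilde L)\subset(1+O(\varepsilon))P_\xi$. The supremum of $\gamma_L$ on $B_X$ is $R$, so by (11) the set $\tilde L$ contains a point $y$ of norm $R-O(\varepsilon)$. By (9), $\|Hy-R\xi\|=O(\varepsilon)$. Thus $H(B_Y)$ is $O(\varepsilon)$-dense in $B_{X'}$. By symmetry, $F(B_X)$ is $O(\varepsilon)$-dense in $B_{Y'}$.

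Let $x''\in B_{X''}$. Choose a net $x_i\in B_X$ such that $x_i\to x''$ and $Fx_i\to\eta$ in the weak* topologies. Then choose $x\in B_X$ with $\|Fx-\eta\|=O(\varepsilon)$. By (14), $x''-x$ is $O(\varepsilon)$ on $H(B_Y)$, and so $\|x''-x\|=O(\varepsilon)$. For small $\varepsilon_0$, Riesz's lemma gives $X''=X$. The same argument applies to $Y$.

4. Put
$$\Gamma=\{(x,\eta)\in B_X\times B_{Y'}:|\eta(y)-(Hy)(x)|\le C_1\varepsilon\|y\|\text{ for all }y\in Y\}.$$
By (14) and step 3, a suitable $C_1$ makes $\Gamma$ project onto both balls. The seminorm
$$\|(\xi,y)\|_Z=\sup_{(x,\eta)\in\Gamma}|\xi(x)+\eta(y)|$$
on $X'\oplus Y$ then agrees with the given norms on the two summands. Let $Z$ be the completion of the quotient by its kernel. In $Z$ we have
$$\|y-Hy\|_Z\le C_1\varepsilon\|y\|. \tag{15}$$
Together with step 3, this proves the estimate for the unit balls.

If $y\in\tilde K$, then $Hy\in(1+O(\varepsilon))K^\circ$ by (11). Conversely, each $\xi\in K^\circ$ is within $O(\varepsilon)$ of some $Hy$, and (11) gives $y\in(1+O(\varepsilon))\tilde K$. Now (15) yields $d_H(\tilde K,K^\circ)=O(\varepsilon)$.

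Finally, let $(L,\tilde L)\in\mathcal G$. A pair with $K=L$ satisfies $\tilde L\subset e^\varepsilon\tilde K$, and a pair with $\tilde K=\tilde L$ satisfies $L^\circ\subset e^\varepsilon K^\circ$. Therefore $d_H(\tilde L,L^\circ)=O(\varepsilon)$. □

Every configuration of this kind does produce a scheme.

PROPOSITION 4.2. *Let $X$ be reflexive, and let $X'$ and $Y$ be subspaces of a Banach space $Z$ with $d_H(B_{X'},B_Y)<\delta$. Let $\mathcal F=\mathcal G$ consist of the pairs in $\mathcal B_R(X)\times\mathcal B_R(Y)$ with $d_H(\tilde K,K^\circ)\le R\delta$. This is a scheme with gap $O(\delta)$.*

PROOF: Given $K$, we may take $\tilde K=\{y\in RB_Y:\operatorname{dist}(y,K^\circ)\le R\delta\}$. The same construction works in the opposite direction, since by reflexivity every member of $\mathcal B_R(X')$ is a polar.

Put $v=v(K,L)$, so that $L^\circ\subset vK^\circ$. Every point of $\tilde L$ is then within $(1+v)R\delta$ of $v\tilde K$. Since $\tilde K\supset R^{-1}B_Y$, we obtain $v(\tilde L,\tilde K)\le v+(1+v)R^2\delta$. The opposite estimate is proved in the same way, and both values lie in $[R^{-2},R^2]$. □

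The *Kadets distance* between two Banach spaces is the infimum of the Hausdorff distances between their unit balls, over all linear isometric embeddings in a common space. Kalton and Ostrovskii [9] described it by means of nearly additive homogeneous maps, and step 4 above follows their idea of building the common space from such a map. Since this distance never exceeds $1$, the last two results give the following.

COROLLARY 4.3. *Let $X$ be reflexive with $\dim X\ge2$. The infimum of the gaps of all schemes of range $R$ between $X$ and $Y$ equals the Kadets distance between $X'$ and $Y$, up to factors depending only on $R$.*

For example, the Kadets distance between $\ell_p$ and $\ell_2$ tends to zero as $p\to2$ (see [9]). Hence there are schemes of range $R$ with arbitrarily small gap between $\ell_2$ and spaces not isomorphic to it. Theorem 3.1 excludes this for infinite range.

**5.** Let $X=Y=\ell_2^n$, identified with its dual, where $\ell_2^\infty$ means $\ell_2$. We now ask whether the space $Z$ can be replaced by a linear change of variables.

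For maps of points, a sharp logarithmic bound is known: Kalton [8] proved one for nearly isometric maps of a Euclidean ball. Theorem 4.1 makes the methods of that theory available here. The next proof uses the dyadic estimate of Enflo, Lindenstrauss and Pisier [4] and the Gaussian idea behind Maurey's extension theorem [11].

THEOREM 5.1. *Let $2\le n<\infty$ and $0<\varepsilon\le\varepsilon_0$. For every scheme of range $R$ on $\ell_2^n$ with gap at most $\varepsilon$, there is an orthogonal map $U$ such that*
$$d_H(\tilde K,UK^\circ)=O(\varepsilon\log n)\qquad\text{for all }(K,\tilde K)\in\mathcal F.$$
*In particular, if a map $D$ of $Q_R(\ell_2^n)$ onto itself has gap at most $\varepsilon$, then $d_H(S_c(Dq),US_c(q^*))=O(\varepsilon\log n)$ for all $q$ and $0<c<\infty$.*

PROOF: Take $H$ from the proof of Theorem 4.1. Divide the unit sphere into finitely many Borel sets of diameter at most $\varepsilon$, and replace $H$ on each set by one of its values there. Extend by positive homogeneity and take the odd part. This gives a Borel map $\Omega$ with $\Omega(ty)=t\Omega y$ for all real $t$. By (15), $\|y-\Omega y\|_Z=O(\varepsilon)\|y\|$. Hence, for some positive $\delta=O(\varepsilon)$,
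$$\|\Omega y-Hy\|\le\delta\|y\|,\qquad\|\Omega(y+z)-\Omega y-\Omega z\|\le\delta(\|y\|+\|z\|).$$

Let $\zeta_i$ be independent standard Gaussian variables. For sums with at most $2^k$ terms,
$$\Big(\mathbb E\Big\|\Omega\Big(\sum\zeta_iy_i\Big)-\sum\zeta_i\Omega y_i\Big\|^2\Big)^{1/2}\le\sqrt2\,k\delta\Big(\sum\|y_i\|^2\Big)^{1/2}. \tag{16}$$
This is clear for $k=0$. For the induction step, split the sum into two halves. Their errors are independent and have mean zero, so they are orthogonal in $L^2$. Joining the halves adds at most $\sqrt2\,\delta(\sum\|y_i\|^2)^{1/2}$.

If also $\sum x_i\otimes y_i=0$, the Gaussian vectors $\sum\zeta_ix_i$ and $\sum\zeta_iy_i$ are independent. Then $\mathbb E\langle\Omega(\sum\zeta_iy_i),\sum\zeta_ix_i\rangle=0$, and (16) gives
$$\Big|\sum\langle\Omega y_i,x_i\rangle\Big|\le\sqrt2\,k\delta\Big(\sum\|x_i\|^2\Big)^{1/2}\Big(\sum\|y_i\|^2\Big)^{1/2}. \tag{17}$$

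Put $\kappa=\sqrt2\,\delta\lceil\log_2(n^2+1)\rceil$, and consider the following inequalities for an unknown matrix $A$:
$$\langle Ay,x\rangle\le\langle\Omega y,x\rangle+\kappa\qquad(\|x\|=\|y\|=1).$$
Finitely many of them already bound $A$. If the system had no solution, Helly's theorem would give an inconsistent subsystem with at most $n^2+1$ members. Farkas' lemma would then give weights $t_i\ge0$ with sum $1$ such that
$$\sum t_ix_i\otimes y_i=0,\qquad\sum t_i\langle\Omega y_i,x_i\rangle<-\kappa.$$
This contradicts (17) for the vectors $\sqrt{t_i}\,x_i$ and $\sqrt{t_i}\,y_i$.

A solution $A$ satisfies $\|Ay-Hy\|\le(\kappa+\delta)\|y\|$. Since $H$ preserves norms, the singular values of $A$ are within $\kappa+\delta$ of $1$. Polar decomposition gives an orthogonal $U$ with $\|U^{-1}y-Hy\|\le2(\kappa+\delta)\|y\|$. By (11), the gauges of $\tilde K$ and $UK^\circ$ differ by $O(\varepsilon\log n)$ on the unit sphere. The last assertion follows from (1). □

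The logarithm is necessary, even for involutions. The map used to show this is an exponential form of the Kalton–Peck map [10].

THEOREM 5.2. *There are $a,\varepsilon_1,n_0>0$, depending only on $R$, with the following property. For $0<\varepsilon\le\varepsilon_1$ and $n_0\le n\le\infty$, there is an involution $D$ of $Q_R(\ell_2^n)$ with gap at most $\varepsilon$ such that, for every linear map $A$,*
$$\sup_{q,c}\,d_H\big(S_c(Dq),AS_c(q^*)\big)\ge a\min\{1,\varepsilon\log n\}.$$

PROOF: 1. Group the real coordinates in pairs to form complex coordinates $x_j$. For small $\alpha>0$, define
$$(Hx)_j=\overline{x_j}\,\big(|x_j|/\|x\|\big)^{i\alpha}.$$
Zero coordinates stay zero, and if $n$ is odd the remaining real coordinate is unchanged. The map $H$ is a positively homogeneous norm preserving involution. For unit $x,y$, the inequality $\log t\le(t-t^{-1})/2$, valid for $t\ge1$, gives
$$|\langle Hx,y\rangle-\langle Hy,x\rangle|\le\alpha\sum_j|x_jy_j|\,\Big|\log\frac{|x_j|}{|y_j|}\Big|\le\frac\alpha2\sum_j\big||x_j|^2-|y_j|^2\big|\le\alpha. \tag{18}$$

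Call $K,\tilde K\in\mathcal B_R(X)$ *matched* if, for all unit $y$,
$$|\gamma_{\tilde K}(y)-h_K(Hy)|\le C_2\alpha,\qquad|\gamma_K(y)-h_{\tilde K}(Hy)|\le C_2\alpha. \tag{19}$$
Suppose that the first difference is always at most $2R\alpha$. Then $H(\tilde K)$ lies between $(1-O(\alpha))K^\circ$ and $(1+O(\alpha))K^\circ$, and by (18) the second difference is $O(\alpha)$. We fix $C_2$ so that all such pairs are matched.

For two matched pairs $(K,\tilde K)$ and $(L,\tilde L)$, formulas (18) and (19) show that both $v(K,L)$ and $v(\tilde L,\tilde K)$ equal
$$\sup\{\langle Hx,y\rangle:x\in K,\ y\in\tilde L\}+O(\alpha).$$
Thus any scheme consisting of matched pairs has gap $O(\alpha)$.

2. For $q,p\in Q_R(X)$, write $q\sim p$ if $\operatorname{cl}T_c(q)$ and $S_{1/c}(p)$ are matched for every $c$. As $c'\downarrow c$, the sets $\operatorname{cl}T_{c'}(q)$ decrease to $S_c(q)$, and the sets $S_{1/c'}(p)$ increase to $T_{1/c}(p)$. Their gauges and support functions converge pointwise; for the decreasing family this uses weak compactness. So $q\sim p$ implies that $S_c(q)$ and $\operatorname{cl}T_{1/c}(p)$ are matched. In particular, the relation is symmetric.

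Define the twisted conjugate
$$q^H(y)=\sup\{1/q(x):\langle Hx,y\rangle>1\},$$
where an empty supremum is $0$. Then $S_{1/c}(q^H)=H(T_c(q))^\circ$, so $q^H\in Q_R(X)$. By (18), the first difference in (19) is at most $R\alpha$ for the corresponding level sets. Hence $q\sim q^H$.

Choose $\rho\in\{1,R\}$ with $\gamma_{S_1(q^H)}\ne\rho\|\cdot\|$. For $0\le t\le\alpha$, the functions
$$(1-t)\gamma_{S_c(q^H)}+t\rho\|\cdot\|$$
are nonincreasing and right continuous in $c$. They are therefore the gauges of the level sets of some $p_t\in Q_R(X)$. The $p_t$ are distinct, and $q\sim p_t$ by the choice of $C_2$. So each $q$ has continuum many partners.

By separability, $Q_R(X)$ has the cardinality of the continuum. Well-order it so that each element has fewer than continuum many predecessors. Then pair each element not yet used with a partner not yet used. This defines an involution $D$ with $q\sim Dq$ for all $q$. Its gap is at most $\varepsilon$ if we take $\alpha=\varepsilon/C_3$ for a suitable constant $C_3$.

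3. Suppose that the supremum in the theorem equals $\kappa\le1$. By (1), $d_H(\tilde K,AK^\circ)\le\kappa$ for all $(K,\tilde K)\in\mathcal F$. Taking $K^\circ=RB_X$ gives $\|A\|\le1+\kappa$.

Next take $K^\circ=P_y$ with $\|y\|=1$. By (19), $\gamma_{\tilde K}(Hy)=1/R+O(\alpha)$. So $RHy$ is within $O(\kappa+\alpha)$ of $Az$ for some $z\in P_y$. It follows that $\|z\|\ge R-O(\kappa+\alpha)$, and (9) gives
$$\|Hy-Ay\|=O(\kappa+\alpha)\qquad(\|y\|=1). \tag{20}$$

The complex basis vectors satisfy $He_j=e_j$. For a positive integer $m\le n/2$, consider $y=m^{-1/2}\sum_{j\le m}\pm e_j$. Averaging over the signs,
$$\mathbb E\|Ay-y\|^2=\frac1m\sum_{j\le m}\|Ae_j-e_j\|^2=O\big((\kappa+\alpha)^2\big).$$
On the other hand, $Hy=m^{-i\alpha/2}y$ for every choice of signs. With (20), this yields $|m^{-i\alpha/2}-1|=O(\kappa+\alpha)$.

Choose $m=\lfloor\min\{n/2,e^{1/\alpha}\}\rfloor$. Then $|m^{-i\alpha/2}-1|\ge(\alpha\log m)/3$. For large $n_0$ and small $\varepsilon_1$, the term $O(\alpha)$ can be absorbed, and we obtain $\kappa\ge a\min\{1,\varepsilon\log n\}$. □

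The difference between the two classes of problems has a geometrical explanation. When all bodies are available, they can approach segments and half-spaces. A fixed dilation does not change the direction of either, so even a very inexact duality preserves incidence exactly in the limit, and this forces linearity. Between two fixed balls, directions are determined only up to $O(\varepsilon)$. These errors can accumulate each time the number of vectors in a sum is doubled, which produces the factor $\log n$ and the loss of stability in $\ell_2$.
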